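\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\DM}{D_{\mathrm M}}
\newcommand{\Cs}{C_{\mathrm{sep}}}
\newcommand{\Ns}{N_{\mathrm{sep}}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Capacity of Classical--Quantum Channels\\ with Separable Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the capacity of a memoryless classical--quantum channel $W$, with finite alphabet and finite dimensional output, when every operator of the decoding observable must be separable across the channel outputs. For every error bound in $(0,1)$ it equals $\min_\sigma\max_x\DM(W_x\|\sigma)$, where $\DM$ is the measured relative entropy. Hence separable decoders attain the Holevo capacity if and only if the signals of some optimal ensemble commute with their average. They need not commute with each other. This decides a question raised by Winter in 1999. For two distinct nonorthogonal pure states entanglement in the decoder is indispensable. For the trine, separable decoders attain the full bit, while finite protocols of local measurements and classical communication stay bounded away from it.
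\end{abstract}

\section{Introduction}

The capacity $C(W)$ found by Holevo~\cite{holevo} and by Schumacher and Westmoreland~\cite{sw} is in general larger than the rate $C_1(W)$ obtained by measuring each output on its own. The gain is usually credited to entanglement in the decoder. In Remark~11 of his paper on the strong converse, Winter~\cite{winter} questioned this explanation. He asked whether the decoding operators can be taken separable, so that the \emph{nonlocality without entanglement} of Bennett et al.~\cite{bennett} would account for the gain.

We answer the question for all channels with finite alphabet and finite dimension, by proving a single-letter coding theorem and its strong converse for separable decoders (section~\ref{sec:codes}). The requirement is taken in the strict sense: all operators, including the one for the outcome ``failure'', are exactly separable, and they sum exactly to the identity. The main work lies in meeting this requirement at the optimal rate. We write the identity as a telescoping sum, in which each difference is a nonnegative function of a product measurement, but different terms use incompatible product measurements. Consecutive terms are linked by a weak observable, studied in section~\ref{sec:weak}. This yields a decoder with bounded lists (section~\ref{sec:trees}). In section~\ref{sec:bounds} we remove the lists and prove the converse. Section~\ref{sec:ent} identifies the channels for which entanglement is needed.

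Earlier capacity results concern the smaller class of adaptive local measurements. Measuring the outputs one after another gives only $C_1$~\cite{fn,shor}. Shor~\cite{shor} showed that returning to partly measured outputs can give more, though not for two pure states; for two mixed states see~\cite{salazar} and the references there. In binary hypothesis testing, separable tests on many copies are known to give just the measured relative entropy~\cite{hayashi}. Our converse combines a R\'enyi version of this fact with the usual R\'enyi route to strong converses (cf.~\cite{on}). Measured divergence radii, and minimax arguments like that of Lemma~\ref{lem:dual}, appear in the work of Beigi and Tomamichel~\cite{bt} and of Watanabe et al.~\cite{whmc} on error exponents, where the decoders are not required to be separable. From classical coding theory we borrow sparse layers~\cite{jb}, list decoding~\cite{elias}, and concatenation with a list-recoverable code~\cite{gi}.

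\section{Prerequisites and notation}

Throughout, $\mathcal H$ is a Hilbert space of dimension $d<\infty$, logarithms are natural, and $[Q]=\{1,\dots,Q\}$. An \emph{observable} is a family of positive operators with sum $\1$. An operator on $\mathcal H^{\otimes n}$ is \emph{separable} if it is a finite sum of products $A_1\otimes\dots\otimes A_n$ with all $A_i\ge0$. We write $A\preceq B$ if $B-A$ is separable. This order is preserved by sums and by tensoring with separable operators.

The \emph{measured relative entropy} $\DM(\rho\|\sigma)$ is the supremum, over finite observables, of the relative entropy of the two outcome distributions. It is finite exactly if $\operatorname{supp}\rho\subset\operatorname{supp}\sigma$, and the supremum is then attained. By~\cite[Lemma 1, Theorem 2]{bft},
\begin{equation}\label{eq:var}
 \DM(\rho\|\sigma)=\sup_{\omega>0}\bigl\{\tr(\rho\log\omega)+1-\tr(\sigma\omega)\bigr\}.
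\end{equation}
In particular it is convex and lower semicontinuous in $\sigma$.

With $D$ the quantum relative entropy we have $\DM\le D$, and
\begin{equation}\label{eq:equal}
 \DM(\rho\|\sigma)=D(\rho\|\sigma)<\infty\quad\Longrightarrow\quad\rho\sigma=\sigma\rho .
\end{equation}
Indeed, by Petz's theorem~\cite{petz} an operation which preserves the finite relative entropy of two states can be reversed on them. So both states can be prepared from the outcome of an optimal measurement. They can therefore be broadcast, which is possible only for commuting states~\cite{barnum}.

\section{Channels and separable codes}\label{sec:codes}

A \emph{channel} $W$ assigns to each letter $x$ of a finite set $\X$ a state $W_x$ on $\mathcal H$. Put $W_{x^n}=W_{x_1}\otimes\dots\otimes W_{x_n}$ and $PW=\sum_xP(x)W_x$. The Holevo capacity is $C(W)=\max_PI(P;W)$, where $I(P;W)=\sum_xP(x)D(W_x\|PW)$.

A \emph{separable $(n,\lambda)$-code} consists of a map $f:\M\to\X^n$ and an observable $(D_m)_{m\in\M'}$ on $\mathcal H^{\otimes n}$, with $\M'\supset\M$ finite, such that $D_m$ is separable for every $m\in\M'$ and
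$$\tr(W_{f(m)}D_m)\ge1-\lambda\qquad\text{for all }m\in\M .$$
Let $\Ns(n,\lambda)$ be the largest size $|\M|$ of such a code, and define
$$\Cs(W)=\min_\sigma\max_{x\in\X}\DM(W_x\|\sigma),$$
the minimum being over states on $\mathcal H$.

\begin{theorem}\label{thm:main}
For every channel $W$ and every $\lambda\in(0,1)$,
$$\lim_{n\to\infty}\frac1n\log\Ns(n,\lambda)=\Cs(W).$$
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:direct} and the upper bound is Theorem~\ref{thm:converse}.
\end{proof}

The codes are built from a dual expression for $\Cs$. Call a distribution $P$ together with operators $\omega_x>0$ \emph{admissible} if $\sum_xP(x)\omega_x=\1$, and put
$$J(P,\omega)=\sum_xP(x)\tr(W_x\log\omega_x).$$

\begin{lemma}[Dual form]\label{lem:dual}
$$\Cs(W)=\max_P\min_\sigma\sum_xP(x)\DM(W_x\|\sigma)=\sup_{(P,\omega)\ \mathrm{admissible}}J(P,\omega),$$
and the supremum may be restricted to rational $P$.
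\end{lemma}
\begin{proof}
Replacing $\sigma$ by $(1-t)\sigma+t\1/d$ raises $\DM$ by at most $-\log(1-t)$. So the minima over $\sigma$ equal the infima over invertible states, and the first equality is Sion's minimax theorem~\cite{sion}. For fixed $P$, \eqref{eq:var} and the same theorem give
$$\min_\sigma\sum_xP(x)\DM(W_x\|\sigma)=\sup_{\omega_x>0}\bigl\{J(P,\omega)+1-\|\bar\omega\|_\infty\bigr\},\qquad\bar\omega=\sum_xP(x)\omega_x .$$
For admissible $\omega$ the bracket equals $J(P,\omega)$. For any other $\omega$ let $t=\|\bar\omega\|_\infty$. The operators $\omega'_x=\omega_x/t+\1-\bar\omega/t$ are admissible, and operator monotonicity of the logarithm gives $J(P,\omega')\ge J(P,\omega)-\log t\ge J(P,\omega)+1-t$. This proves the second equality. Finally, approximate $P$ by rational distributions with the same support, keeping the products $P(x)\omega_x$ fixed.
\end{proof}

\section{A weak observable and its windows}\label{sec:weak}

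Let $\E$ be the Euclidean space of selfadjoint operators on $\mathcal H$, with $\ip AB=\tr(AB)$ and norm $|\cdot|$, and let $\gamma$ be its standard Gaussian measure. For $0<\varepsilon<1$ put $h(\xi)=\xi$ if $|\xi|\le\varepsilon^{-1/2}$ and $h(\xi)=0$ otherwise. Since $h$ is odd,
$$\Xi(d\xi)=\bigl(\1+\varepsilon h(\xi)\bigr)\,\gamma(d\xi)$$
is an observable with outcomes in $\E$. Likewise, for $a\in\E$ with $|a|\sqrt\varepsilon\le\frac12$,
$$\kappa_a(d\xi)=\bigl(1+\varepsilon\ip a{h(\xi)}\bigr)\,\gamma(d\xi)$$
is a probability measure with positive density. For $a\in\E^b$ we write $\kappa_a=\kappa_{a_1}\otimes\dots\otimes\kappa_{a_b}$.

The first lemma says that, whatever $x$ is, $\Xi$ can be obtained by adding noise to a measurement which is almost the spectral measurement of $\omega_x$.

\begin{lemma}[Refinements]\label{lem:refine}
Let operators $\omega_x>0$ and $\delta\in(0,1)$ be given. There are a finite set $\Y$, a constant $A\ge1$, and for each $x$ an observable $M_x=(M_{x,y})_{y\in\Y}$, scores $s_x(y)>0$ and vectors $a_x(y)\in\E$ of norm at most $A$, such that
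\begin{align}
 \sum_yM_{x,y}\,\kappa_{a_x(y)}&=\Xi\qquad\text{for all }0<\varepsilon\le1/(4A^2),\label{eq:r1}\\
 s_x(y)-1&=(1-\delta)\ip{a_x(y)}{\omega_x-\1},\label{eq:r2}\\
 \sum_yM_{x,y}\log s_x(y)&=(1-\delta)\log\omega_x.\label{eq:r3}
\end{align}
\end{lemma}
\begin{proof}
Fix a finite observable $(F_z)$ which spans $\E$, and $\tilde F_z\in\E$ with $H=\sum_z\ip{\tilde F_z}HF_z$ for all $H\in\E$. Write $\omega_x=\sum_jw_j\pi_j$ with orthogonal rank one projectors, and let $\Pi(H)=\sum_j\pi_jH\pi_j$, an orthogonal projection of $\E$. The outcomes are the indices $j$ and $z$, with
\begin{align*}
 M_{x,j}&=(1-\delta)\pi_j,&s_x(j)&=w_j,&a_x(j)&=\pi_j/(1-\delta),\\
 M_{x,z}&=\delta F_z,&s_x(z)&=1,&a_x(z)&=(\tilde F_z-\Pi\tilde F_z)/\delta .
\end{align*}
Then $\sum_y\ip{a_x(y)}HM_{x,y}=\Pi H+(H-\Pi H)=H$, and $H=h(\xi)$ gives \eqref{eq:r1}. Equation \eqref{eq:r2} holds because $\Pi$ fixes $\omega_x-\1$, and \eqref{eq:r3} is immediate.
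\end{proof}

Given $\eta>0$, the \emph{window} in direction $e\in\E^b$ is the half space
$$H(e)=\{\xi\in\E^b:\ \ip\xi e\le\varepsilon\eta b\}.$$
A new window detects a bias in its own direction, even after conditioning on orthogonal windows which may themselves be very unlikely. It is essential that the exponent does not depend on their number.

\begin{lemma}[Fresh window]\label{lem:window}
For $A\ge1$ and $c_0,\eta>0$ there are $\varepsilon\in(0,1/(4A^2)]$ and $c>0$ such that the following holds for all $b$ and $j$. Let $a\in\E^b$ satisfy $|a_i|\le A$ for all $i$. Let $e_1,\dots,e_j\in\E^b$ be nonzero and mutually orthogonal, with $|e_j|^2\le c_0^2b$ and $\ip a{e_j}\ge2\eta b$. Then
$$\kappa_a\bigl(H(e_j)\,\big|\,H(e_1)\cap\dots\cap H(e_{j-1})\bigr)\le4^j\exp(-cb).$$
\end{lemma}
\begin{proof}
Let $g$ be the Gaussian measure on $\E^b$ with mean $\varepsilon a$ and unit covariance, and let $\varrho=d\kappa_a/dg$. For fixed real $u$, the integral $\int\varrho^u\,dg$ is the product over $i$ of
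$$\exp\bigl(-\tfrac12(1-u)\varepsilon^2|a_i|^2\bigr)\int\bigl(1+\varepsilon\ip{a_i}{h(\xi)}\bigr)^u\exp\bigl((1-u)z\bigr)\,\gamma(d\xi),\qquad z=\varepsilon\ip{a_i}\xi .$$
On the ball $|\xi|\le\varepsilon^{-1/2}$ we have $|z|\le\frac12$, and the integrand is $1+z+\frac12(1-u)z^2+O(|z|^3)$. The complement of the ball contributes $O(\varepsilon^3)$, both for the integrand and for this polynomial. As $z$ has mean $0$ and variance $\varepsilon^2|a_i|^2$, the second order terms cancel. Thus each factor is $1+O(\varepsilon^3)$, with a constant depending only on $u,A,d$.

Fix $r\ge3$. H\"older's inequality, with this estimate for $u=r$ and for $u=1-r$, gives a constant $c_1=c_1(r,A,d)$ such that every event $E$ satisfies
\begin{equation}\label{eq:holder}
 g(E)^{r/(r-1)}\exp(-c_1\varepsilon^3b)\le\kappa_a(E)\le g(E)^{1-1/r}\exp(c_1\varepsilon^3b).
\end{equation}

Now let $E=\bigcap_{l<j}H(e_l)$ and $E'=H(e_j)$. Under $g$ the windows are independent. The mean of $\ip\xi{e_j}$ is at least $2\varepsilon\eta b$, so
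$$g(E')\le\exp\bigl(-\varepsilon^2\eta^2b/(2c_0^2)\bigr).$$
Put $t_l=\varepsilon|\ip a{e_l}|/|e_l|$. A standard normal variable exceeds $t\ge0$ with probability at least $\frac14\exp(-t^2)$, and $\sum_lt_l^2\le\varepsilon^2A^2b$ by Bessel's inequality. Hence $g(E)\ge4^{-j}\exp(-\varepsilon^2A^2b)$. Applying \eqref{eq:holder} to $E\cap E'$ and to $E$ we find
$$\frac{\kappa_a(E\cap E')}{\kappa_a(E)}\le g(E')^{1/2}g(E)^{-3/r}\exp(2c_1\varepsilon^3b)\le4^j\exp\Bigl(-\varepsilon^2b\Bigl[\frac{\eta^2}{4c_0^2}-\frac{3A^2}r-2c_1\varepsilon\Bigr]\Bigr).$$
Choose first $r$ and then $\varepsilon$ so that the square bracket is positive.
\end{proof}

\section{List trees}\label{sec:trees}

We regard the words over $[Q]$ of length at most $k$ as the nodes of a tree, and write $u^l$ for the prefix of $u$ of length $l$. A \emph{list tree} of block length $b$, depth $k$, arity $Q$, list size $K$ and error $\zeta$ consists of
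\begin{itemize}
\item a codeword $f(w)\in\X^b$ for each leaf $w$;
\item an operator $B_u$ on $\mathcal H^{\otimes b}$ for each node $u$, with $B_\emptyset=\1$;
\item a separable operator $G_{u,\Lambda}$ for each inner node $u$ and each $\Lambda\subset[Q]$ with $|\Lambda|\le K$,
\end{itemize}
such that $\tr(W_{f(w)}B_w)\ge1-\zeta$ for all leaves, and for all inner nodes $u$ and all $v\in[Q]$
\begin{equation}\label{eq:tree}
 B_u=\sum_\Lambda G_{u,\Lambda},\qquad B_{uv}=\sum_{\Lambda\ni v}G_{u,\Lambda}.
\end{equation}
So the event $B_u$ splits separably into events which each name at most $K$ children of $u$.

\begin{lemma}[Tree construction]\label{lem:tree}
Let $(P,\omega)$ be admissible with $P$ rational, and let $\delta\in(0,1)$ be such that $R=(1-\delta)J(P,\omega)-3\delta>0$. There are integers $k,K,b_0$ such that, for all large multiples $b$ of $b_0$, list trees of block length $b$, depth $k$ and list size $K$ exist with
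$$\zeta\to0,\qquad\liminf_{b\to\infty}\frac kb\log Q\ge(1-\delta)R.$$
\end{lemma}
\begin{proof}
We may assume $P(x)>0$ for all $x$. Take the objects of Lemma~\ref{lem:refine}, put $c_0=\max_x|\omega_x-\1|>0$ and $\eta=\delta^2/2$, and take $\varepsilon,c$ from Lemma~\ref{lem:window}. Only then choose integers
$$L\ge\max\{2c_0/\eta,\ 2R/c\},\qquad k=\lceil(1-\delta)L\rceil,\qquad K>\frac{L\log|\Y|}\delta .$$
Let $\ell$ be a large integer for which all $\ell P^{\otimes k}(t)$, $t\in\X^k$, are integers. Put $b=L\ell$ and $Q=\lfloor\exp(\ell R)\rfloor$. The claim on the rate then holds, and $Q\le\exp(cb/2)$.

\smallskip\noindent\emph{Codewords.}
Give each position $i\in[b]$ a label $t(i)=(t_1(i),\dots,t_k(i))\in\X^k$, so that the labels have empirical distribution $P^{\otimes k}$. Call a set of positions \emph{balanced} if each label $t$ occupies the fraction $P^{\otimes k}(t)$ of it. Starting from $\R_\emptyset=[b]$, we shall choose for every inner node $u$ and every $v\in[Q]$ a balanced set $S_{uv}\subset\R_u$ of size $\ell$, and put $\R_{uv}=\R_u\setminus S_{uv}$. All $\R_u$ are then balanced, and $|\R_u|\ge(L-k+1)\ell\ge\delta b$ for inner nodes. The codeword $f(w)$ has the letter $t_l(i)$ at the positions $i\in S_{w^l}$, for $1\le l\le k$, and one fixed letter on $\R_w$.

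To choose the sets let $u$ have length $j-1$. For $y\in\Y^{\R_u}$ abbreviate $s_i=s_{t_j(i)}(y_i)$. Say that a set $S\subset\R_u$ \emph{passes} (at level $j$), respectively that $y$ is \emph{flat}, if
$$\sum_{i\in S}\log s_i\ge\ell(R+2\delta),\qquad\text{respectively}\qquad\sum_{i\in\R_u}(s_i-1)\le\delta^2b .$$
Fix a flat $y$ and let $S$ be a uniformly random balanced subset of $\R_u$ of size $\ell$. Maclaurin's inequality within each label class, followed by the inequality of arithmetic and geometric means over the classes, gives
$$\mathbb E\prod_{i\in S}s_i\le\Bigl(\frac1{|\R_u|}\sum_{i\in\R_u}s_i\Bigr)^\ell\le\exp(\delta\ell).$$
By Markov's inequality $S$ passes with probability at most $\exp(-\ell(R+\delta))$. So among $Q$ independent sets, $K$ or more pass with probability at most $\exp(-\delta\ell K)<|\Y|^{-b}$. By the union bound we can fix the sets so that
\begin{equation}\label{eq:few}
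 \text{for every flat $y$, at most $K$ of the sets $S_{uv}$, $v\in[Q]$, pass.}
\end{equation}

\smallskip\noindent\emph{Operators.}
For an inner node $u$ of length $j-1$ define $e_u\in\E^b$ by
$$e_u(i)=\omega_{t_j(i)}-\1\quad(i\in\R_u),\qquad e_u(i)=0\quad(i\notin\R_u).$$
Then $0<|e_u|^2\le c_0^2b$. If $u'$ is a proper prefix of $u$, then $\R_u$ is a balanced subset of $\R_{u'}$, and admissibility gives
\begin{equation}\label{eq:orth}
 \ip{e_u}{e_{u'}}=|\R_u|\sum_{x,x'}P(x)P(x')\ip{\omega_x-\1}{\omega_{x'}-\1}=0 .
\end{equation}
For any node $u$, let $B_u$ be the operator for acceptance in the following product measurement. For $1\le l\le|u|$, measure each position $i\in S_{u^l}$ with $M_{t_l(i)}$, and on outcome $y_i$ draw $\xi_i$ from $\kappa_a$ with $a=a_{t_l(i)}(y_i)$. Measure each position $i\in\R_u$ with $\Xi$, obtaining $\xi_i$. Accept if, for all $1\le l\le|u|$, the set $S_{u^l}$ passes at level $l$ and $\xi\in H(e_{u^{l-1}})$. Clearly $B_\emptyset=\1$.

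\smallskip\noindent\emph{Lists.}
Let $u$ be an inner node of length $j-1$. By \eqref{eq:r1}, the observable $\Xi$ at a position $i$ may be implemented through $M_{t_j(i)}$. Therefore $B_u$ and all the $B_{uv}$ arise from one finite product observable $(M_y)_{y\in\Y^b}$, which uses $M_{t_l(i)}$ on $S_{u^l}$ and $M_{t_j(i)}$ on all of $\R_u$. Given $y$, the vector $\xi$ has a distribution $\kappa_{a(y)}$ with $|a(y)_i|\le A$.

Let $E=\bigcap_{1\le l<j}H(e_{u^{l-1}})$. Let $\tau(y)\in\{0,1\}$ indicate that all $S_{u^l}$ pass, and $\tau_v(y)$ that $S_{uv}$ passes. Then
$$B_u=\sum_y\tau(y)\kappa_{a(y)}(E)M_y,\qquad B_{uv}=\sum_y\alpha_v(y)\,\tau(y)\kappa_{a(y)}(E)M_y,$$
where $\alpha_v(y)=\tau_v(y)\,\kappa_{a(y)}(H(e_u)|E)\in[0,1]$.

We claim that $\sum_v\alpha_v(y)\le K$ for \emph{every} $y$. If $y$ is flat on $\R_u$ this follows from \eqref{eq:few}. If not, \eqref{eq:r2} gives $\ip{a(y)}{e_u}\ge\delta^2b=2\eta b$. By \eqref{eq:orth} Lemma~\ref{lem:window} applies, and $\sum_v\alpha_v(y)\le Q\,4^k\exp(-cb)\le1$ for large $b$.

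The vertices of the polytope $\{\alpha\in[0,1]^Q:\sum_v\alpha_v\le K\}$ are the indicator vectors of sets of at most $K$ elements. Hence $\alpha_v(y)=\sum_{\Lambda\ni v}\mu_y(\Lambda)$ for a probability distribution $\mu_y$ on such sets. The separable operators
$$G_{u,\Lambda}=\sum_y\mu_y(\Lambda)\,\tau(y)\kappa_{a(y)}(E)M_y$$
satisfy \eqref{eq:tree}.

\smallskip\noindent\emph{Error.}
Apply the measurement defining $B_w$ to $W_{f(w)}$, with $f(w)=x_1\dots x_b$. The outcomes at different positions are independent. By \eqref{eq:r3} and balance, the sum of the log-scores on $S_{w^j}$ has mean $\ell(R+3\delta)$, and its variance is $O(\ell)$.

The variable $\xi_i$ has distribution $\tr(W_{x_i}\Xi(d\xi))$. By rotation invariance its mean is $\varepsilon\vartheta W_{x_i}$, for a constant $\vartheta\in[0,1]$. In the mean of $\ip\xi{e_{w^{j-1}}}$, the sets $S_{w^l}$ with $l>j$ and the set $\R_w$ contribute zero, by balance and admissibility. The set $S_{w^j}$ contributes at most $\varepsilon c_0\ell\le\varepsilon\eta b/2$. The variance is $O(b)$. By Chebyshev's inequality each of the $2k$ conditions for acceptance fails with probability $O(1/b)$, uniformly in $w$.
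\end{proof}

\section{Code bounds}\label{sec:bounds}

By \eqref{eq:tree} we have $\sum_vB_{uv}\preceq KB_u$. So the operators $K^{-k}B_w$ already extend to a separable observable, but one which succeeds only with probability about $K^{-k}$. To remove this factor we use many blocks, and sacrifice a small random fraction of them to break ties.

\begin{lemma}[List removal]\label{lem:remove}
Fix $k,K,b_0$. Suppose that for all large multiples $b$ of $b_0$ there are list trees of depth $k$ and list size $K$ with $\zeta\to0$ and $\liminf\frac kb\log Q\ge R'>0$. Then $\liminf_n\frac1n\log\Ns(n,\lambda)\ge R'$ for every $\lambda\in(0,1)$.
\end{lemma}
\begin{proof}
Fix $\theta\in(0,\frac14)$ and an integer $K'>K/\theta$. Put
$$p=\frac\theta{2k},\qquad\pi=1-(1-p)^k\le\frac\theta2,\qquad\beta=1+K'(1-p)^{\theta N}.$$
Choose the number of blocks $N$ so large that
\begin{equation}\label{eq:N}
 \beta^{-k}\Pr\{\operatorname{Bin}(N,\pi)\le\theta N\}\ge1-\lambda/4 .
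\end{equation}
All these constants stay fixed while $b\to\infty$.

\smallskip\noindent\emph{Thinning.}
Let $q=\lfloor Q/b\rfloor$, so that $q\to\infty$. For each level choose, independently and uniformly, an injection $[q]\to[Q]$. Keep only the children in its image, and add up those $G_{u,\Lambda}$ whose lists contain the same kept children. This gives a list tree of arity $q$, for which we keep the notation. For $w\in[q]^k$ put
$$\zeta(w)=\sum_{j=1}^k\bigl(1-\tr(W_{f(w)}G_{w^{j-1},\{w_j\}})\bigr).$$
We have $\tr(W_{f(w)}B_{w^j})\ge1-\zeta$ for all $j$. Conditioned on the original leaf to which $w$ is mapped, any given other member of a list is kept with probability at most $1/b$. Hence $\mathbb E\,\zeta(w)\le k(\zeta+K/b)$ for every $w$.

\smallskip\noindent\emph{Outer code.}
For large $q$ there is $\mathcal C\subset[q]^N$ with $|\mathcal C|\ge\frac14q^{(1-4\theta)N}$ and the following properties.
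\begin{itemize}
\item[(a)] Distinct words of $\mathcal C$ differ in more than $3\theta N$ places.
\item[(b)] For any $\Delta\subset[N]$ with $|\Delta|\le\theta N$, and any lists $\Lambda_i$ ($i\notin\Delta$) of size at most $K$, at most $K'$ words $c\in\mathcal C$ satisfy $c_i\in\Lambda_i$ for all $i\notin\Delta$.
\end{itemize}
Indeed, draw $\lfloor q^{(1-4\theta)N}\rfloor$ independent uniform words. There are at most $q^{2KN}$ choices in (b). Each is met by $K'$ of the words with probability at most $(K^Nq^{-3\theta N})^{K'}\le q^{-2\theta NK'}$, so (b) holds with probability tending to $1$. A given word has another within distance $3\theta N$ with probability at most $2^Nq^{-\theta N}\to0$. Delete all words which do.

The messages are the tuples $m=(c^{(1)},\dots,c^{(k)})\in\mathcal C^k$. In block $i\in[N]$ we send $f(w_i)$, where $w_i=c^{(1)}_i\dots c^{(k)}_i$. Fix the injections so that the average over messages of $\sum_i\zeta(w_i)$ is at most $Nk(\zeta+K/b)$, which tends to $0$.

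\smallskip\noindent\emph{Decoder.}
On one block define the separable operators
$$\hat B_u=(1-p)^{|u|}B_u,\qquad E_\emptyset=0,\qquad E_{uv}=E_u+p(1-p)^{|u|}G_{u,\{v\}}.$$
For $m=(c^{(1)},\dots,c^{(j)})\in\mathcal C^j$, with $u_i=c_i^{(1)}\dots c_i^{(j)}$, put
$$T_m=\sum_{|\Delta|\le\theta N}\ \bigotimes_{i\in\Delta}E_{u_i}\otimes\bigotimes_{i\notin\Delta}\hat B_{u_i}.$$
Thus $T_m$ is separable, and $T_\emptyset=\1$. We claim that for $j<k$
\begin{equation}\label{eq:step}
 \sum_{c\in\mathcal C}T_{(m,c)}\preceq\beta\,T_m .
\end{equation}
Put $\chi(v,\Lambda)=1$ if $\Lambda=\{v\}$, $\chi(v,\Lambda)=1-p$ if $v\in\Lambda\ne\{v\}$, and $\chi(v,\Lambda)=0$ otherwise. Then
$$p(1-p)^jG_{u_i,\{c_i\}}+\hat B_{u_ic_i}=(1-p)^j\sum_\Lambda\chi(c_i,\Lambda)G_{u_i,\Lambda}.$$
Expand each factor $E_{u_ic_i}$ of $T_{(m,c)}$ into its two summands, and retain the size restriction only for the set of blocks carrying $E_{u_i}$. This only adds separable terms, so
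$$T_{(m,c)}\preceq\sum_{|\Delta|\le\theta N}\ \sum_{(\Lambda_i)_{i\notin\Delta}}\Bigl(\prod_{i\notin\Delta}\chi(c_i,\Lambda_i)\Bigr)\bigotimes_{i\in\Delta}E_{u_i}\otimes\bigotimes_{i\notin\Delta}(1-p)^jG_{u_i,\Lambda_i}.$$
Without the scalar factor in parentheses, the right hand side is $T_m$. So it suffices to show that this factor, summed over $c\in\mathcal C$, is at most $\beta$. By (b) it is nonzero for at most $K'$ words. By (a) two words differ in more than $2\theta N$ places outside $\Delta$, and at each such place $\Lambda_i=\{c_i\}$ holds for at most one of them. Hence for all words but at most one, the factor is at most $(1-p)^{\theta N}$. This proves \eqref{eq:step}.

By induction $\sum_{m\in\mathcal C^k}T_m\preceq\beta^k\1$. So the operators $D_m=\beta^{-k}T_m$, together with $\1-\sum_mD_m$, form an observable all of whose operators are separable.

\smallskip\noindent\emph{Error and rate.}
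For every leaf $w$, using $B_w\ge G_{w^{k-1},\{w_k\}}$,
$$\tr(W_{f(w)}E_w)\ge\pi\,(1-\zeta(w)),\qquad\tr(W_{f(w)}\hat B_w)\ge(1-\pi)(1-\zeta(w)).$$
By \eqref{eq:N}, the message $m$ is decoded correctly with probability at least $(1-\lambda/4)\bigl(1-\sum_i\zeta(w_i)\bigr)$. For large $b$ the average error is thus at most $\lambda/2$. The better half of the messages forms a separable $(Nb,\lambda)$-code, of rate at least $(1-4\theta)R'-o(1)$. Other block lengths are reached by appending fewer than $Nb_0$ ignored letters. Finally let $\theta\to0$.
\end{proof}

\begin{theorem}[Code construction]\label{thm:direct}
For every channel $W$ and $\lambda\in(0,1)$,
$$\liminf_{n\to\infty}\frac1n\log\Ns(n,\lambda)\ge\Cs(W).$$
\end{theorem}
\begin{proof}
We may assume $\Cs(W)>0$. Lemmas~\ref{lem:tree} and~\ref{lem:remove}, with $\delta\to0$, give the lower bound $J(P,\omega)$ for every admissible pair with $P$ rational and $J(P,\omega)>0$. Now use Lemma~\ref{lem:dual}.
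\end{proof}

\begin{remark}
In a list tree, the operator $B_{uv}$ of an inner node has two decompositions into products. One measures the remaining positions according to the labels of its own level, and the other according to the labels of the next level. Separability allows us to use both. A receiver performing local measurements would have spent the outputs on the first.
\end{remark}

\begin{theorem}[Strong converse]\label{thm:converse}
For every channel $W$ there is a constant $K_0$ such that for all $n$ and all $\lambda\in(0,1)$
$$\log\Ns(n,\lambda)\le n\Cs(W)+\Bigl(K_0+2\log\frac1{1-\lambda}\Bigr)\sqrt n .$$
\end{theorem}
\begin{proof}
Let $\sigma$ attain $\Cs=\Cs(W)$. Its support contains those of the signals, so there is $\mu$ with $W_x\le\mu\sigma$ for all $x$. For $s\in(0,1]$ and $X\ge0$ put
$$\varphi_x(X)=(\tr W_xX)^{1+s}(\tr\sigma X)^{-s},$$
with value $0$ if $\tr\sigma X=0$. By Taylor's theorem there is $K_0=K_0(\mu)$ such that $r^{1+s}\le r+sr\log r+K_0s^2$ for $0\le r\le\mu$. Applying this to likelihood ratios we get, for every observable $(X_y)$,
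$$\sum_y\varphi_x(X_y)\le1+s\Cs+K_0s^2 .$$
Let $\Phi_x(X)$ be the supremum of $\sum_y\varphi_x(X_y)$ over finite decompositions of $X$ into positive operators. This function is finite, positively homogeneous and superadditive, hence concave. So it has a supporting linear functional at the interior point $\1$ of the positive cone. That is, there is an operator $Z_x$ with
$$0\le\varphi_x(X)\le\tr(Z_xX)\quad\text{for all }X\ge0,\qquad\tr Z_x=\Phi_x(\1)\le\exp(s\Cs+K_0s^2).$$

Define $\varphi_{x^n}$ in the same way from $W_{x^n}$ and $\sigma^{\otimes n}$. It is multiplicative on product operators. Being convex and homogeneous, it is also subadditive. Hence every separable $X\le\1$ satisfies
$$\varphi_{x^n}(X)\le\tr\bigl((Z_{x_1}\otimes\dots\otimes Z_{x_n})X\bigr)\le\exp\bigl(n(s\Cs+K_0s^2)\bigr).$$
In a code, some message $m$ has $\tr(\sigma^{\otimes n}D_m)\le1/|\M|$, and for it $\varphi_{f(m)}(D_m)\ge(1-\lambda)^2|\M|^s$. Take $s=1/\sqrt n$.
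\end{proof}

\section{When entanglement is needed}\label{sec:ent}

We can now answer the question of~\cite{winter} channel by channel.

\begin{corollary}\label{cor:crit}
\begin{enumerate}
\item[(i)] $\Cs(W)=C(W)$ if and only if there is $P$ with $I(P;W)=C(W)$ such that every $W_x$ with $P(x)>0$ commutes with $PW$.
\item[(ii)] If the signals are pure and span $\mathcal H$, then $\Cs(W)=C(W)$ if and only if $\1/d$ is a mixture of them.
\item[(iii)] If $|\X|=2$, then $\Cs(W)=C_1(W)$, the largest Shannon capacity obtained by composing $W$ with an observable on $\mathcal H$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Let $P$ attain the maximum in Lemma~\ref{lem:dual}. Then
$$\Cs(W)\le\sum_xP(x)\DM(W_x\|PW)\le I(P;W)\le C(W).$$
If the two ends are equal, then $P$ is optimal and \eqref{eq:equal} gives the commutation. Conversely let $P$ be as stated. For $P(x)>0$ let $\omega_x$ be $(PW)^{-1}W_x$ on the support of $PW$ and $\1$ on its complement. The operators $(1-t)\omega_x+t\1$ are admissible and give $J\ge I(P;W)+\log(1-t)$. Let $t\to0$.

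(ii) If $PW=\1/d$, then $I(P;W)=\log d=C(W)$ and (i) applies. Conversely take $P$ as in (i). Optimality implies $D(W_x\|PW)\le C(W)$ for all $x$, with equality if $P(x)>0$~\cite{sw2}. So $PW$ is invertible, and the signals with $P(x)>0$ span $\mathcal H$. They are eigenvectors of $PW$, all with the eigenvalue $\exp(-C(W))$. Hence $PW=\1/d$.

(iii) Let $(P,\omega)$ be admissible with $J(P,\omega)>0$. Both letters then have positive probability, and $\omega_0,\omega_1$ commute. Measure in a common eigenbasis $\{|y\rangle\}$. The numbers $V(x|y)=P(x)\langle y|\omega_x|y\rangle$ form a conditional distribution, so $J(P,\omega)=\mathbb E\log\bigl(V(X|Y)/P(X)\bigr)\le I(X;Y)$. Thus $\Cs\le C_1$. The reverse inequality follows from Theorem~\ref{thm:main}, since decoders based on product measurements are separable.
\end{proof}

Thus for two signals the whole gain of block decoding is due to entanglement. This extends the corresponding statement for adaptive local measurements~\cite{shor,salazar}. At the other extreme, no entanglement is needed if the optimal average state is $\1/d$. By concavity of $I(P;W)$ in $P$, this happens whenever a finite group of unitaries acts irreducibly on $\mathcal H$ and permutes the signals, pure or mixed.

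A basic example is the \emph{trine}: three pure qubit states $\psi_x$ whose Bloch vectors $r_x$ lie at mutual angles of $120^\circ$. Here $C_1\approx0.645$ bit~\cite{shor}, whereas $\Cs=C=1$ bit. We finish by showing that our decoders for it cannot be replaced by local protocols.

By a \emph{local protocol} we mean a finite tree of any size. Each node carries an operator $A_1\otimes\dots\otimes A_n$, equal to $\1$ at the root. A step selects one position $i$ and splits $A_i=\sum_yA_{i,y}$ into positive operators. This covers all finite protocols of local measurements and classical communication.

\begin{proposition}\label{prop:locc}
For the trine, codes decoded by local protocols with error tending to zero have asymptotic rate at most $\log2-\theta$, where $\theta=5\cdot10^{-5}$.
\end{proposition}
\begin{proof}
Let $v_i$ be the Bloch vector of $A_i/\tr A_i$. By measuring further we may assume that all $A_i$ have rank one at the end. We may also assume that $|v_i|=\frac12$ at the first time $T_i$ at which $|v_i|\ge\frac12$. For this we interpolate as in~\cite{kkb}: an overshooting step $A=\sum_yA_y$ is replaced by the two steps
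$$A=\sum_y(cA_y+b_yA),\qquad cA_y+b_yA=\sum_{y'}(c\delta_{yy'}+b_y)A_{y'}.$$
Here $c>0$, $b_y\ge0$ and $c+\sum_yb_y=1$. The ratios $b_y/c$ are chosen to put the overshooting outcomes on the sphere of radius $\frac12$, and are zero for the others. The protocol then continues as after the outcome $y'$.

Let the message be uniform, with letters $X_i$. By the chain rule, its mutual information with the transcript is $\sum_iI_i$. Here $I_i$ collects, over the steps at position $i$, the mutual information of $X_i$ and the outcome given the earlier outcomes. By Fano's inequality it suffices to show $I_i\le\log2-\theta$. Fix $i$ and drop it from the notation.

Bound the information of a step by the mean relative entropy to the distribution $\tr A_y/\tr A$. This bound is the expected increase of $\log(1+v\cdot r_X)$. Let $F=\langle\psi_X|A|\psi_X\rangle/\tr A$ at the end of the protocol. Summing over all steps, or only over those up to $T$, gives
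\begin{equation}\label{eq:two}
 I\le\log2+\mathbb E\log F,\qquad I\le\log\tfrac32+H(X|\text{transcript at }T).
\end{equation}
Suppose $I>\log2-\theta$. Then $\mathbb E(1-F)\le\theta$. Given the message,
$$Z=\frac{\langle\psi_X^\perp|A|\psi_X\rangle}{\langle\psi_X|A|\psi_X\rangle}$$
is a martingale, and $\tr A/\langle\psi_X|A|\psi_X\rangle$ is a supermartingale starting at $2$. At the end $|Z|^2=(1-F)/F$. So by the Cauchy--Schwarz inequality
$$\mathbb E|Z_T|\le\sqrt{\mathbb E(1-F)\ \mathbb E(1/F)}\le\sqrt{2\theta}=0.01 .$$
On the other hand $|Z|=|v\times r_X|/(1+v\cdot r_X)$. At time $T$ this is at least $\frac16$, unless the lines through $v$ and $r_X$ meet at less than $30^\circ$, and that can hold for only one letter. So $X$ can be guessed at time $T$ with error at most $0.06$. By Fano's inequality the entropy in \eqref{eq:two} is less than $0.27$. Hence $I<0.68$, a contradiction.
\end{proof}

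\section{Conclusion}

The measured relative entropy radius is the capacity for separable decoding, in the strong sense that it does not depend on the permitted error. Whether the gain of block decoding comes from entanglement depends on the channel: entirely for two signals, and not at all for irreducibly covariant ones.

Theorem~\ref{thm:main} remains true for an arbitrary set of signal states in finite dimension, with a supremum over $x$. It thus covers general quantum channels used with product inputs. The converse needs no change, since $\mu$ can be taken as the inverse of the least nonzero eigenvalue of $\sigma$. For the direct part, the sets $\{\sigma:\DM(W_x\|\sigma)\le R\}$ are compact, so the radius of the whole set is the supremum of the radii of its finite subsets.

We have not treated entangled codewords, and our decoders are not claimed to be von Neumann observables. Also, only the converse comes with a remainder of order $\sqrt n$. Whether the direct part holds with such a remainder, as it does for unrestricted decoders~\cite{winter}, remains open.

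\end{document}
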